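\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{dg}
\newcommand\E{\mathbb{E}}
\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bc{\mathbf{c}}
\newcommand\be{\mathbf{e}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bH{\mathbf{H}}
\newcommand\bR{\mathbf{R}}
\newcommand\one{\mathbf{1}}
\newcommand\zero{\mathbf{0}}
\newcommand\bl{\boldsymbol{\ell}}
\newcommand\blam{\boldsymbol{\lambda}}
\newcommand\bnu{\boldsymbol{\nu}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cZ{\mathcal{Z}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
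\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Real-Time Coordination of Energy Storage Units under Arbitrary Grid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for the real-time control of networked batteries rely on curtailing each unit independently of the others. Hard grid limits can rule this out once some units charge while others discharge. This work develops a real-time solver for arbitrary convex grid constraints, assuming only that idling is feasible and that loads and prices are independent and identically distributed over time. The solver needs no statistics, price bounds, or Slater condition, and it never violates a constraint. For $N$ identical units that take $\delta$ periods to charge, it earns at least the fraction $1/(1+36\sqrt{N\ln(N+1)}/\delta)$ of the long-run savings available with unlimited capacity. On a radial feeder with voltage constraints alone, no causal policy can guarantee more than $1/(1+\sqrt{N}/(64\delta))$. The capacity that each unit needs in the worst case therefore grows as $\sqrt{N}$, up to a factor $\sqrt{\ln N}$. The dependence on $N$ disappears when all units follow a common regulation signal. A finite-horizon variant covers non-convex constraints, including exact ac power flow. By contrast, the Lyapunov scheme with appended state-of-charge limits is shown to lose a fixed share of the savings however large the batteries are.
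\end{abstract}

\section{Introduction}\label{sec:intro}
Energy storage units on a distribution feeder share its voltage and line limits. When these limits bind, one unit may be able to charge only because another is discharging, and a single empty battery can stall the rest. It is then natural to ask how much of the value of storage survives this coupling, and whether that value can be collected without forecasts.

Most forecast-free schemes build on Lyapunov optimization~\cite{Neely}. For a single battery, this technique gives feasible decisions and an additive gap proportional to the price range divided by the capacity~\cite{Urg}. The guarantee is extended to storage networks in~\cite{Qin}, where nodal imbalances are penalized in the cost, so that the network does not restrict the action of any unit. The finite-buffer method of~\cite{Float} handles general networks by dropping packets, which has no counterpart for a battery under hard grid limits. Recent regret analyses of storage control do not treat grid constraints~\cite{Asgari,Stars}.

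The closest work is that of Gupta, Kekatos, and Saad~\cite{GKS}. They pose storage coordination as a voltage-constrained game and approximate its equilibrium by a weighted Lyapunov scheme. Their analysis uses a \emph{sign rule}: in each period, all units move in the direction set by a regulation signal. Under this rule, stopping any one unit preserves the voltage constraints. For operation without the sign rule or with line limits, they suggest appending the state-of-charge (SoC) limits to the per-period problem, and note that their bound may then fail~\cite[Remarks~3--4]{GKS}. They leave exact and multi-phase grid models open.

Related guarantees exist outside power systems. For vehicle-sharing networks with known statistics, in which one vehicle moves at a time, a multiplicative guarantee is obtained in~\cite{BFL} from an explicit stationary distribution. Mirror backpressure dispenses with the statistics, and has an additive gap that depends on network connectivity~\cite{KQ}. In discrepancy theory, Smirnov and Vershynin confine a random walk to a cube through a Metropolis rule with a squared-cosine stationary density; see~\cite{SV,Lei} and the related walk of~\cite{AT}. That rule needs each step to be as likely as its negative, which charging decisions are not.

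This work determines, up to a factor $\sqrt{\ln N}$ in capacity, the fraction of the value of storage that can be guaranteed under general convex grid constraints. The model and the benchmark are given in Sections~\ref{sec:model} and~\ref{sec:game}. The first contribution is a real-time solver that keeps the distribution of suitably shifted SoCs exactly invariant, although the distribution of the data is unknown (Section~\ref{sec:solver}). Its main ingredient is a replacement for the Metropolis rule that needs the steps only to have zero mean. Section~\ref{sec:analysis} proves a multiplicative guarantee that depends on the battery ratings alone, and gives a finite-horizon version for non-convex grids. The second contribution is a per-user version for the setting of~\cite{GKS}, whose guarantee is free of both $N$ and the price range (Section~\ref{sec:dist}). As a third contribution, Section~\ref{sec:lower} shows that the factor $\sqrt N$ is unavoidable without the sign rule, and that the adaptation suggested in~\cite[Remark~4]{GKS} can have a non-vanishing gap. Section~\ref{sec:conclusions} concludes.

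In what follows, boldface letters are vectors and matrices, and calligraphic letters are sets or lists. Symbol $|\cK|$ is the volume of $\cK$, $\conv$ is the convex hull, and $(x)_+:=\max\{x,0\}$. Table~\ref{tbl:nom} collects the recurring symbols.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Nomenclature}\label{tbl:nom}
\centering
\begin{tabular}{|l|l|}
\hline\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline\hline
$N$ & number of storage units\\ \hline
$\bs^t,\ \bb^t$ & SoCs and charges at time $t$\\ \hline
$\omega^t$ & loads, prices, and other data at time $t$\\ \hline
$\cB(\omega),\ g(\bb,\omega)$ & feasible charges and their savings\\ \hline
$d_n$ & initial distance of unit $n$ from its SoC limits\\ \hline
$\sigma$ & $\ell_2$-norm of the normalized charging rates\\ \hline
$\delta$ & duration of identical units, in periods\\ \hline
$V_m,\ V_\infty$ & savings with unlimited capacity\\ \hline
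$\tilde V$ & optimal causal savings with finite capacity\\ \hline
$\bx^t,\ \varphi$ & virtual queues and their density\\ \hline
$M$ & memory length of the solver\\
\hline\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
A grid hosts $N$ storage units operated over periods $t=1,2,\ldots$. At the start of period $t$, the loads, prices, and any other exogenous data are revealed as a random vector $\omega^t$. The charges $\bb^t$ and the SoCs $\bs^t$ must satisfy
\begin{subequations}\label{eq:con}
\begin{align}
&\bs^{t+1}=\bs^t+\bb^t,\qquad \underline{\bs}\le\bs^t\le\overline{\bs}\label{eq:soc}\\
&\bb^t\in\cB(\omega^t).\label{eq:grid}
\end{align}
\end{subequations}
The compact set $\cB(\omega)\subseteq[\underline{\bb},\overline{\bb}]$ collects the rate limits and all network constraints. The savings relative to idling are given by an upper semicontinuous function $g(\cdot,\omega)$ with $g(\zero,\omega)=0$. Both $\cB$ and $g$ depend measurably on $\omega$, and all optimizers are selected measurably~\cite[Ch.~14]{RW}.

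The initial SoCs are deterministic and lie strictly within their limits. Define $d_n:=\min\{s_n^1-\underline{s}_n,\overline{s}_n-s_n^1\}>0$ and
\begin{equation}\label{eq:sigma}
\sigma^2:=\sum_{n=1}^N\frac{\max\{\overline{b}_n^2,\underline{b}_n^2\}}{d_n^2}.
\end{equation}
Some dependence on $\bs^1$ is necessary, since two full units subject to $b_1+b_2=0$ can never move. Units are called \emph{identical with duration $\delta$} if $s_n\in[0,\delta]$, $b_n\in[-1,1]$, and $s_n^1=\delta/2$. In that case $\sigma=2\sqrt N/\delta$.

Three assumptions will be used.

\textit{(a1)} The data $\{\omega^t\}$ are independent and identically distributed (iid), and $G(\omega):=\sup_{\bb\in\cB(\omega)}|g(\bb,\omega)|$ has finite mean.

\textit{(a2)} Idling is feasible, that is, $\zero\in\cB(\omega)$.

\textit{(a3)} The set $\cB(\omega)$ is convex and $g(\cdot,\omega)$ is concave.

The distribution in (a1) is unknown and may have unbounded support. The set $\cB(\omega)$ may have empty interior. Assumption (a3) admits voltage, line, and transformer limits under any linearized power flow model, whether radial, meshed, or multi-phase. It is dropped in Theorem~\ref{th:nonconvex}.

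The leading example is the model of~\cite{GKS}. There, $\omega$ consists of the active and reactive loads $(\bl,\mathbf q)$, a regulation signal $r\in\{\pm1\}$, and prices $c_0,c_p,c_r\ge0$. The set $\cB(\omega)$ is defined by the rate limits and the voltage constraints
\begin{equation}\label{eq:volt}
\alpha\one\le-\bR(\bl+\bb)-\mathbf X\mathbf q\le\beta\one
\end{equation}
with $\alpha<0<\beta$. On a radial feeder, $R_{jk}$ is twice the resistance shared by the paths from the substation to buses $j$ and $k$, and $\mathbf X$ is defined likewise from reactances. Matrix $\bR$ is invertible and has non-negative entries. A bus without storage has zero charge and is not counted in $N$. The sign rule is the further constraint
\begin{equation}\label{eq:sign}
r\,\bb\ge\zero
\end{equation}
which is imposed here only in Section~\ref{sec:dist}. User $n$ pays
\begin{equation}\label{eq:cost}
f_n(\bb)=\big(c_0+c_p\one^\top(\bl+\bb)\big)(\ell_n+b_n)-rc_rb_n.
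\end{equation}

\section{A Game-Theoretic Perspective}\label{sec:game}
As observed in~\cite{GKS}, the costs \eqref{eq:cost} admit an exact potential. The decrease of this potential relative to idling is
\begin{equation}\label{eq:g}
g(\bb,\omega)=\boldsymbol\mu^\top\bb-\tfrac12\bb^\top\bH\bb
\end{equation}
where $\bH:=c_p(\mathbf I+\one\one^\top)$ and $\boldsymbol\mu:=(rc_r-c_0)\one-\bH\bl$. Indeed, $\partial g/\partial b_n=-\partial f_n/\partial b_n$ for every $n$.

A policy is \emph{causal} if $\bb^t$ depends only on $\omega^1,\ldots,\omega^t$ and on randomness independent of the data. Let $\tilde V$ be the supremum of
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[g(\bb^t,\omega^t)]
\end{equation}
over causal policies satisfying \eqref{eq:con}. For the savings \eqref{eq:g}, this is the value attained at the generalized Nash equilibrium (GNE) sought in~\cite{GKS}.

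To bound $\tilde V$, consider an operator with unlimited capacity who sees a list $\cZ=(z_1,\ldots,z_m)$ of data in advance and must return each unit to its initial SoC. This operator solves
\begin{align}\label{eq:plan}
v(\cZ):=\max_{\{\ba_i\}}~&\frac1m\sum_{i=1}^m g(\ba_i,z_i)\\
\text{s.to}~~&\ba_i\in\cB(z_i)~\forall i,\qquad\sum_{i=1}^m\ba_i=\zero.\nonumber
\end{align}
Let $V_m:=\E[v(\cZ)]\ge0$ when the $z_i$ are iid copies of $\omega$, and let
\begin{equation*}
V_\infty:=\sup\big\{\E[g(\bb(\omega),\omega)]:\bb(\omega)\in\cB(\omega),\ \E[\bb(\omega)]=\zero\big\}.
\end{equation*}
The latter is the usual relaxation of Lyapunov optimization. The appendix relates these values without a Slater condition.

\begin{lemma}\label{le:relax}
Under (a1)--(a3), $V_m\le V_\infty$ and $V_m\to V_\infty$. Moreover, \eqref{eq:avg} is at most $V_\infty$ for every policy satisfying \eqref{eq:con}, causal or not.
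\end{lemma}

Call a feasible policy an \emph{$\epsilon$-GNE} if no user can lower its time-averaged expected cost by more than $\epsilon$ through a feasible change of its own charging sequence. As in~\cite{GKS}, the sequences of the other users are held fixed.

\begin{proposition}\label{pr:gne}
Assume (a1)--(a3) and the costs \eqref{eq:cost}. A feasible policy with $\liminf_t\E[g(\bb^t,\omega^t)]\ge\rho V_\infty$ is a $(1-\rho)V_\infty$-GNE.
\end{proposition}

\begin{IEEEproof}
In each period, the gain of a deviating user equals the increase in $g$. By Lemma~\ref{le:relax}, the average of $g$ after the deviation is at most $V_\infty$.
\end{IEEEproof}

It remains to find a causal policy for which $\rho$ is close to one.

\section{A Real-Time Solver}\label{sec:solver}
In each period, the solver proposes a charging vector without looking at the SoCs. It then multiplies the whole vector by one factor $\theta\in[0,1]$. By (a2)--(a3), a common factor preserves \eqref{eq:grid}.

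To form the proposal, the solver keeps a list $\cM^t$ of $m-1$ past data, where $m:=\min\{t,M\}$ and $M\in\{1,2,\ldots,\infty\}$. It inserts $\omega^t$ at a uniformly random position $I$ to get a list $\cZ$, solves \eqref{eq:plan}, and proposes $\ba_I$. Since the $\ba_i$ sum to zero, the proposal has exactly zero mean given $\cZ$. Exchangeability is used in a similar way for online packing~\cite{KRTV} and in mechanism design~\cite{HKM}.

The solution of \eqref{eq:plan} is next split into small zero-mean groups. The polytope
\begin{equation*}
\Big\{\bnu\in\mathbb R^m:\ \bnu\ge\zero,\ \one^\top\bnu=1,\ \textstyle\sum_i\nu_i\ba_i=\zero\Big\}
\end{equation*}
contains $\one/m$. It is defined by $N+1$ equations, so each vertex has at most $N+1$ non-zero entries. By Carath\'eodory's theorem,
\begin{equation}\label{eq:split}
\tfrac1m\one=\textstyle\sum_k\lambda_k\bnu^k
\end{equation}
for at most $m$ vertices $\bnu^k$ and weights $\lambda_k>0$ summing to one. The solver draws a label $k$ with probability $m\lambda_k\nu_I^k$ and sets $\cC:=\{\ba_i:\nu_i^k>0\}$.

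The SoCs are tracked through virtual queues $\bx^t=\bs^t+\boldsymbol\gamma$, as in Lyapunov schemes. Here the shift $\boldsymbol\gamma=\bx^1-\bs^1$ is random. Vector $\bx^1$ is drawn from the density
\begin{equation}\label{eq:phi}
\varphi(\bx):=\prod_{n=1}^N\frac{2}{d_n}\cos^2\Big(\frac{\pi x_n}{d_n}\Big),\qquad |x_n|<\frac{d_n}{2}~~\forall n
\end{equation}
which is zero elsewhere. This log-concave density is the one used by Smirnov and Vershynin; see~\cite{Lei}. As in slice sampling~\cite{Neal}, the solver draws a level $h$ uniformly from $(0,\varphi(\bx^t))$. It then sets
\begin{equation}\label{eq:theta}
\theta:=\max\big\{\tau\in[0,1]:\varphi\big(\bx^t+\tau(\ba_I-\bc)\big)\ge h~~\forall\bc\in\cC\big\}.
\end{equation}
Algorithm~\ref{alg:1} lists the steps. All random draws use fresh randomness. Each period requires one convex program in $mN$ variables, the decomposition \eqref{eq:split}, and a scalar search.

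\begin{algorithm}[t]
\caption{Real-time solver with memory $M$.}\label{alg:1}
\begin{algorithmic}[1]
\STATE Draw $\bx^1$ from $\varphi$ and let $\cM^1$ be empty.
\FOR{$t=1,2,\ldots$}
\STATE Insert $\omega^t$ in $\cM^t$ at a uniform position $I$ to get $\cZ$.
\STATE Solve \eqref{eq:plan} and find \eqref{eq:split}, both as functions of $\cZ$ alone.
\STATE Draw $k$ and $h$, and compute $\theta$ from \eqref{eq:theta}.
\STATE Apply $\hat\bb^t=\theta\ba_I$ and set $\bx^{t+1}=\bx^t+\hat\bb^t$.
\STATE Keep the first $\min\{t,M-1\}$ entries of $\cZ$ as $\cM^{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Real-Time Solver}\label{sec:analysis}
The rule \eqref{eq:theta} has two properties. It preserves the distribution of the virtual queues, and on average it scales all members of $\cC$ by the same amount. Both follow from the next lemma.

\begin{lemma}\label{le:inv}
Let $\bx$ be uniform on a compact convex set $\cK$ of positive volume, and let $\cC$ be a finite set. Let $\ba\in\conv\cC$ be a zero-mean random vector independent of $\bx$. Define
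\begin{align*}
\cK_\tau&:=\{\by:\ \by-\tau\bc\in\cK~~\forall\bc\in\cC\}\\
\theta&:=\max\{\tau\in[0,1]:\ \bx+\tau\ba\in\cK_\tau\}.
\end{align*}
Then $\bx+\theta\ba$ is uniform on $\cK$, and
\begin{equation}\label{eq:meantheta}
\E[\theta\,|\,\ba]=\frac1{|\cK|}\int_0^1|\cK_\tau|\,d\tau.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\ba$. The condition $\bx+\tau\ba\in\cK_\tau$ says that $\bx+\tau(\ba-\bc)\in\cK$ for all $\bc\in\cC$. By convexity, it holds on a closed interval of $\tau$ containing zero. Hence for $\tau\in[0,1]$, we have $\theta\ge\tau$ if and only if $\bx\in\cK_\tau-\tau\ba$. The latter set lies in $\cK$ because $\ba\in\conv\cC$. This proves \eqref{eq:meantheta}. For a smooth test function $F$, the substitution $\by=\bx+\tau\ba$ gives
\begin{align*}
\int_\cK&\big[F(\bx+\theta\ba)-F(\bx)\big]d\bx\\
&=\int_0^1\!\!\int_{\cK_\tau-\tau\ba}\ba^\top\nabla F(\bx+\tau\ba)\,d\bx\,d\tau\\
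&=\ba^\top\int_0^1\!\!\int_{\cK_\tau}\nabla F(\by)\,d\by\,d\tau.
\end{align*}
The last expression is linear in $\ba$, so its mean is zero. Thus $\E[F(\bx+\theta\ba)]=\E[F(\bx)]$ for every such $F$.
\end{IEEEproof}

The next lemma, shown in the appendix, bounds the volumes in \eqref{eq:meantheta} on average over the level sets of $\varphi$.

\begin{lemma}\label{le:overlap}
Let $\cC\subset[\underline\bb,\overline\bb]$ have at most $N+1$ points, with $\zero\in\conv\cC$. Then for all $\tau\ge0$,
\begin{equation*}
\int\min_{\bc\in\cC}\varphi(\by-\tau\bc)\,d\by\ge1-\kappa\tau
\end{equation*}
where $\kappa:=2\pi\sigma\sqrt{2\ln(N+1)}$.
\end{lemma}

The guarantee is stated through the function
\begin{equation}\label{eq:rho}
\rho(\kappa):=\int_0^1(1-\kappa\tau)_+\,d\tau=
\begin{cases}1-\kappa/2,&\kappa\le1\\ 1/(2\kappa),&\kappa>1\end{cases}
\end{equation}
which is at least $\max\{1-\kappa/2,\ 1/(1+2\kappa)\}$. The main result is proved in the appendix.

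\begin{theorem}\label{th:main}
Under (a1)--(a3), the decisions of Algorithm~\ref{alg:1} satisfy \eqref{eq:con} for all $t$ with probability one. In every period $t\ge1$,
\begin{equation}\label{eq:main}
\E[g(\hat\bb^t,\omega^t)]\ge\rho(\kappa)\,V_{\min\{t,M\}}
\end{equation}
with $\kappa=2\pi\sigma\sqrt{2\ln(N+1)}$.
\end{theorem}

The factor $\rho(\kappa)$ does not depend on the network, the prices, or the distribution of the data. It is positive for every capacity, so fast-charging units are covered as well. Combining Theorem~\ref{th:main} with Lemma~\ref{le:relax} and Proposition~\ref{pr:gne} gives the long-run statement.

\begin{corollary}\label{co:main}
For $M=\infty$, the long-run savings of Algorithm~\ref{alg:1} are at least $\rho(\kappa)V_\infty$, so that $\rho(\kappa)V_\infty\le\tilde V\le V_\infty$. For the costs \eqref{eq:cost}, its decisions form a $(1-\rho(\kappa))V_\infty$-GNE. For identical units with duration $\delta$,
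\begin{equation}\label{eq:ident}
\rho(\kappa)\ge\Big(1+36\sqrt{N\ln(N+1)}/\delta\Big)^{-1}.
\end{equation}
\end{corollary}

\begin{remark}
A finite $M$ keeps the work per period bounded, and replaces $V_\infty$ by $V_M$ in the guaranteed savings. The speed at which $V_M$ approaches $V_\infty$ does depend on the distribution.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:main} uses (a3) only through the facts $\theta\bb\in\cB(\omega)$ and $g(\theta\bb,\omega)\ge\theta g(\bb,\omega)$ for $\bb\in\cB(\omega)$ and $\theta\in[0,1]$. These persist under constant charging and discharging efficiencies, because grid-side power is then a positively homogeneous function of $\bb$. The theorem thus covers lossy units whenever \eqref{eq:plan} is solved to optimality.
\end{remark}

Under exact ac power flow or with discrete devices, $\theta\ba_I$ may be infeasible for $0<\theta<1$. A proposal must then be accepted or rejected as a whole. Over a finite horizon $T$, this can be done by combining the proposal step with the self-balancing walk of Alweiss, Liu, and Sawhney~\cite{ALS}.

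To this end, solve \eqref{eq:plan} with $\cB$ replaced by $\conv\cB$ and $g$ by its concave envelope $g^c$. Call the expected optimal value $V^c_m\ge V_m$. By Carath\'eodory's theorem, one can draw $\ba\in\cB(\omega^t)$ with mean $\ba_I$ and mean savings $g^c(\ba_I,\omega^t)$. Set $L:=\ln(2(N+1)T^2)$, $\epsilon:=9\sigma L$, $\mathbf D:=\diag(\{d_n\})$, and $\by^1:=\zero$. In period $t$, compute $\be:=\mathbf D^{-1}\ba$ and
\begin{equation}\label{eq:accept}
\chi:=1-\epsilon-18L\,\be^\top\by^t,\qquad\by^{t+1}:=\by^t+\zeta\be
\end{equation}
where $\zeta$ is Bernoulli with mean $\chi$ if $\chi\in[0,1]$, and $\zeta:=\chi$ otherwise. Call period $t$ \emph{bad} if $\|\by^t\|_\infty>1/2$ or $|\be^\top\by^t|>\sigma/2$. Apply $\hat\bb^t=\zeta\ba$ before the first bad period, and idle from then on.

\begin{theorem}\label{th:nonconvex}
Under (a1)--(a2) and $\epsilon\le1/2$, these decisions satisfy \eqref{eq:con}, and for all $t\le T$
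\begin{equation*}
\E[g(\hat\bb^t,\omega^t)]\ge(1-\epsilon)V^c_{\min\{t,M\}}-\frac{2\,\E[G(\omega)]}{T}.
\end{equation*}
\end{theorem}

The relative loss is again of order $\sigma$ up to a logarithm. Theorem~\ref{th:nonconvex} makes no claim on computation, since the convexified problem can be as hard as optimal power flow.

\section{Distributed Implementation}\label{sec:dist}
Return now to the setting of~\cite{GKS}, with the constraints \eqref{eq:volt}--\eqref{eq:sign} and the savings \eqref{eq:g}. Here each user can apply a factor of its own. The aggregator solves \eqref{eq:plan} as before and sends entry $a_{I,n}$ of the proposal to user $n$. That user draws $x_n^1$ uniformly from $[-d_n/2,d_n/2]$ and charges $\hat b_n^t=\theta_na_{I,n}$. The factor $\theta_n$ is the largest $\tau\in[0,1]$ for which
\begin{equation}\label{eq:local}
|x_n^t+\tau(a_{I,n}-c)|\le d_n/2\quad\text{for }c\in\{\underline b_n,\overline b_n\}.
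\end{equation}
Neither SoCs nor capacities have to be reported.

\begin{theorem}\label{th:local}
Under (a1)--(a2) and the sign rule, these decisions satisfy \eqref{eq:con} with probability one. In every period,
\begin{equation*}
\E[g(\hat\bb^t,\omega^t)]\ge\rho\Big(\max_n\frac{\overline b_n-\underline b_n}{d_n}\Big)V_{\min\{t,M\}}.
\end{equation*}
\end{theorem}

For identical units and $M=\infty$, the long-run gap is at most $2V_\infty/\delta$. The gap of~\cite[Th.~3]{GKS} also decays as $1/\delta$, but it is proportional to the worst-case price range. A rare price spike can make that bound exceed the savings themselves, whereas the fraction in Theorem~\ref{th:local} is unaffected.

\section{Worst-Case Feeders}\label{sec:lower}
This section examines the model of~\cite{GKS} without the sign rule, on two feeders that can be analyzed exactly. Both have identical units, $\mathbf q=\zero$, and a fair regulation signal. The prices are $c_0=c_p=0$ and $c_r=1$, so that $g=r\one^\top\bb$ is the total payment to the users. A constant $c_0>0$ would not change any long-run average.

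The first feeder shows that \eqref{eq:ident} is optimal up to the factor $\sqrt{\ln(N+1)}$ and a constant.

\begin{theorem}\label{th:lower}
Let $N=3J$, where $J\ge4$ is a power of two. There exist a radial feeder with $8J+1$ buses and iid loads satisfying (a2) such that $V_\infty=J$ and, for every duration $\delta>0$,
\begin{equation*}
\tilde V\le\Big(1+\frac{\sqrt N}{64\,\delta}\Big)^{-1}V_\infty.
\end{equation*}
The only network constraints are those in \eqref{eq:volt}.
\end{theorem}

The bound applies to policies that know the distribution and have unlimited computing power. To retain a fraction $1-\epsilon$ of $V_\infty$ on every feeder, with $\epsilon\le 1/2$, a duration of order $\sqrt N/\epsilon$ is thus necessary, and one of order $\sqrt{N\ln N}/\epsilon$ is sufficient. Under the sign rule, $2/\epsilon$ suffices. The construction places neighboring buses at opposite voltage limits and is not meant to be typical.

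The second feeder concerns the scheme of~\cite[Remark~4]{GKS}. With the parameters of~\cite[Corollary~1]{GKS} and $\delta>2$, that scheme minimizes
\begin{equation}\label{eq:clip}
\sum_n\big[w(s_n^t-\delta/2)-r^t\big]b_n,\qquad w:=\frac2{\delta-2}
\end{equation}
over $\bb\in\cB(\omega^t)$ subject to $\zero\le\bs^t+\bb\le\delta\one$.

\begin{proposition}\label{pr:clip}
There is a two-bus feeder satisfying (a2) on which the long-run savings of \eqref{eq:clip} are at most $7/16$ for every $\delta>2$. On the same feeder, Algorithm~\ref{alg:1} with $M=\infty$ earns at least $1/2-7/\delta$.
\end{proposition}

The bound of~\cite[Th.~3]{GKS} would give a gap of $2/(\delta-2)$ here. It therefore does not extend to this scheme.

\section{Conclusions}\label{sec:conclusions}
Storage units can be coordinated in real time under arbitrary convex grid constraints, with a guaranteed share of the savings that depends only on their ratings. The solver achieves this by preserving a fixed distribution of virtual queues. Without a common charging direction, the duration required in the worst case grows as the square root of the number of units. Several questions remain. The upper and lower bounds differ by a factor $\sqrt{\ln N}$, and the guarantee for non-convex grids depends logarithmically on the horizon. The constants have not been optimized, and no numerical tests are reported. Data that are correlated over time would need a new argument.

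\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{le:relax}]
Let $\mathcal S$ be the set of measurable maps $\bb(\cdot)$ with $\bb(\omega)\in\cB(\omega)$ almost surely. It is bounded, closed, and convex in $L^2$, hence weakly compact. The functional $\Gamma(\bb):=\E[g(\bb(\omega),\omega)]$ is concave, and it is upper semicontinuous by Fatou's lemma. It is therefore weakly upper semicontinuous.

Given a policy satisfying \eqref{eq:con}, define $\bar\bb_T(z):=\frac1T\sum_{t=1}^T\E[\bb^t\,|\,\omega^t=z]$. Then $\bar\bb_T\in\mathcal S$, and Jensen's inequality gives $\Gamma(\bar\bb_T)\ge\frac1T\sum_t\E[g(\bb^t,\omega^t)]$. Also, $\E[\bar\bb_T]=\E[\bs^{T+1}-\bs^1]/T\to\zero$. Take a weak limit of $\bar\bb_T$ along a subsequence attaining \eqref{eq:avg}. The limit has zero mean, so \eqref{eq:avg} is at most $V_\infty$. The same averaging applied to the maximizer of \eqref{eq:plan} gives $V_m\le V_\infty$.

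Conversely, fix a zero-mean $\bb\in\mathcal S$ and $\eta\in(0,1)$. Let $\mathcal L$ be the span of the support of $\bb(\omega)$. For a unit vector $\bu\in\mathcal L$, the variable $\bu^\top\bb(\omega)$ has zero mean and is not almost surely zero, so $\E[(\bu^\top\bb)_+]>0$. The convex set
\begin{equation*}
\mathcal A_m:=\Big\{\tfrac1m\textstyle\sum_i\theta_i\bb(z_i):\ \theta_i\in[0,1]\Big\}\subset\mathcal L
\end{equation*}
has support function $\frac1m\sum_i(\bu^\top\bb(z_i))_+$. These functions are uniformly Lipschitz. By the strong law of large numbers, they converge to $\E[(\bu^\top\bb)_+]$ uniformly on the unit sphere of $\mathcal L$. Almost surely then, $\mathcal A_m$ eventually contains a fixed ball of $\mathcal L$ around $\zero$.

Since $\frac1m\sum_i\bb(z_i)\to\zero$, for all large $m$ there are $\theta_i\in[0,1]$ such that the vectors $\ba_i:=(1-\eta+\eta\theta_i)\bb(z_i)$ sum to zero. They are feasible for \eqref{eq:plan}, and concavity gives $g(\ba_i,z_i)\ge g(\bb(z_i),z_i)-\eta G(z_i)$. Hence $\liminf_m v(\cZ)\ge\Gamma(\bb)-\eta\E[G]$ almost surely. Because $v\ge0$, Fatou's lemma gives the same bound for $\liminf_mV_m$. Let $\eta\to0$ and take the supremum over $\bb$.
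\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:overlap}]
Write $\varphi_\tau(\by):=\min_{\bc\in\cC}\varphi(\by-\tau\bc)$ and
\begin{equation*}
\mathcal D:=\{(\by,h):\ \varphi_\tau(\by)<h<\varphi(\by)\}.
\end{equation*}
Since $1-\int\varphi_\tau\le|\mathcal D|$, it suffices to show that $|\mathcal D|\le\kappa\tau$.

Take $(\by,h)\in\mathcal D$. By continuity, $\varphi_u(\by)=h$ for some $u\in(0,\tau)$. Let $\bc$ attain this minimum and put $\bx:=\by-u\bc$, so that $\varphi(\bx)=h>0$. For any $\bc'\in\cC$, the point $\bx+u(\bc-\bc')=\by-u\bc'$ lies in the convex set $\{\varphi\ge h\}$. Therefore $(\bc-\bc')^\top\nabla\varphi(\bx)\ge0$. In other words, $\bx$ belongs to
\begin{equation*}
\mathcal X_\bc:=\Big\{\bx:\varphi(\bx)>0,\ \bc^\top\nabla\varphi(\bx)=\max_{\bc'\in\cC}\bc'^\top\nabla\varphi(\bx)\Big\}.
\end{equation*}
Thus $\mathcal D$ is covered by the images of the sets $\mathcal X_\bc\times(0,\tau)$ under the maps $(\bx,u)\mapsto(\bx+u\bc,\varphi(\bx))$. The Jacobian determinant of such a map is $-\bc^\top\nabla\varphi(\bx)$. On $\mathcal X_\bc$ we have $\bc^\top\nabla\varphi\ge0$, because $\zero\in\conv\cC$.

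Let $\bx$ have density $\varphi$ and put $\boldsymbol\xi:=\nabla\ln\varphi(\bx)$. Its entries $\xi_n=-\frac{2\pi}{d_n}\tan\frac{\pi x_n}{d_n}$ are independent and symmetric, have densities, and satisfy $\E[\xi_n^2]=4\pi^2/d_n^2$. In particular, the sets $\mathcal X_\bc$ overlap only in null sets. The change-of-variables inequality now gives
\begin{equation*}
|\mathcal D|\le\tau\sum_{\bc\in\cC}\int_{\mathcal X_\bc}\bc^\top\nabla\varphi(\bx)\,d\bx=\tau\,\E\Big[\max_{\bc\in\cC}\bc^\top\boldsymbol\xi\Big].
\end{equation*}
Given the magnitudes $|\xi_n|$, the signs are independent and fair. Each $\bc^\top\boldsymbol\xi$ is then sub-Gaussian with variance proxy $S:=\sum_n\max\{\overline b_n^2,\underline b_n^2\}\xi_n^2$. The expected maximum of at most $N+1$ such variables is at most $\sqrt{2S\ln(N+1)}$~\cite[Sec.~2.5]{BLM}. Finally, $\E[\sqrt S]\le\sqrt{\E[S]}=2\pi\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
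We first show by induction that $\cM^t$ consists of iid copies of $\omega$, and that $\bx^t$ has density $\varphi$ and is independent of $\cM^t$. The claim holds for $t=1$.

Assume it for $t$. The datum $\omega^t$ is independent of $(\bx^t,\cM^t)$. For each value of $I$, the list $\cZ$ is thus iid and independent of $(\bx^t,h)$. It follows that $I$ is uniform given $\cZ$, and that $(\bx^t,h)$ is independent of $(\cZ,I,k)$. Given $\cZ$, the pair $(I,k)$ takes the value $(i,k)$ with probability $\lambda_k\nu_i^k$. Hence
\begin{equation}\label{eq:cond}
\Pr(k\,|\,\cZ)=\lambda_k,\qquad\Pr(I=i\,|\,\cZ,k)=\nu_i^k.
\end{equation}
Given $(\cZ,k)$, the set $\cC$ is fixed and $\ba_I\in\cC$ has zero mean.

The pair $(\bx^t,h)$ is uniform on the region under the graph of $\varphi$. So $h$ has density $|\{\varphi\ge h\}|$, and given $h$ the vector $\bx^t$ is uniform on the compact convex set $\{\varphi\ge h\}$. Apply Lemma~\ref{le:inv} to this set, conditionally on $(\cZ,k,h)$, and then average over $h$. It follows that $\bx^{t+1}$ has density $\varphi$ given $(\cZ,k)$, and so is independent of $\cZ$. Since $\cM^{t+1}$ is an initial segment of $\cZ$, the induction is complete.

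For feasibility, both $\bx^t$ and $\bx^1$ lie in the support of $\varphi$. Thus $|s_n^t-s_n^1|=|x_n^t-x_n^1|\le d_n$, which gives \eqref{eq:soc}. Because $z_I=\omega^t$, assumptions (a2)--(a3) give \eqref{eq:grid}.

For the savings, average \eqref{eq:meantheta} over $h$ and use Lemma~\ref{le:overlap}:
\begin{equation}\label{eq:thetabar}
\E[\theta\,|\,\cZ,I,k]=\int_0^1\!\!\int\min_{\bc\in\cC}\varphi(\by-\tau\bc)\,d\by\,d\tau\ge\rho(\kappa).
\end{equation}
The middle expression depends on $(\cZ,k)$ but not on $I$. Denote it by $\bar\theta_k$.

Let $v_k:=\sum_i\nu_i^kg(\ba_i,z_i)$, so that $\sum_k\lambda_kv_k=v(\cZ)$. We claim that $v_k\ge0$. By \eqref{eq:split}, $m\lambda_k\nu_i^k\in[0,1]$. The vectors $(1-m\lambda_k\nu_i^k)\ba_i$ sum to zero, and so they are feasible for \eqref{eq:plan}. By concavity their objective is at least $v(\cZ)-\lambda_kv_k$. Optimality of $\{\ba_i\}$ proves the claim.

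Finally, $g(\theta\ba_I,z_I)\ge\theta g(\ba_I,z_I)$. Together with \eqref{eq:cond}--\eqref{eq:thetabar}, this yields
\begin{equation*}
\E[g(\hat\bb^t,\omega^t)\,|\,\cZ]\ge\sum_k\lambda_k\bar\theta_kv_k\ge\rho(\kappa)\,v(\cZ).
\end{equation*}
Taking expectations gives \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:nonconvex}]
Note that $L>1$, $\|\be\|_2\le\sigma$, and $18L\sigma\le1$. In a period that is not bad, $\chi\in[1-2\epsilon,1]$. Hence $\zeta\in\{0,1\}$ and $\|\by^{t+1}\|_\infty\le1/2+\sigma\le1$. Since $\bs^t=\bs^1+\mathbf D\by^t$ up to the first bad period, \eqref{eq:con} holds.

For the analysis, let \eqref{eq:accept} keep running after a bad period. We show by induction that
\begin{equation}\label{eq:mgf}
\E\big[\exp(\blam^\top\by^t)\,\big|\,\cM^t\big]\le\exp\Big(\frac{\|\blam\|_2^2}{16L}\Big),\quad\|\blam\|_2\le4L.
\end{equation}
This is clear for $t=1$. Let $\mathcal F:=(\cZ,I,\ba)$. It determines $\cM^t$, and it is generated from $\cM^t$ by variables independent of $(\by^t,\cM^t)$. The law of $\by^t$ given $\mathcal F$ thus equals its law given $\cM^t$.

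Put $u:=\blam^\top\be$ and $\blam':=\blam-18Lu\be$. Then $|u|\le2/9$ and $\|\blam'\|_2^2\le\|\blam\|_2^2-18Lu^2$. Hoeffding's lemma~\cite[Lemma~2.2]{BLM} bounds the conditional mean of $\exp(u\zeta)$ by $\exp(u\chi+u^2/8)$. Since $\blam^\top\by^t+u\chi=\blam'^\top\by^t+(1-\epsilon)u$, applying \eqref{eq:mgf} at $\blam'$ gives
\begin{align*}
\E\big[\exp(\blam^\top\by^{t+1})\,\big|\,\mathcal F\big]
&\le\exp\Big(\frac{\|\blam\|_2^2}{16L}+(1-\epsilon)u-u^2\Big)\\
&\le\exp\Big(\frac{\|\blam\|_2^2}{16L}\Big)\big(1+(1-\epsilon)u\big).
\end{align*}
The last step uses $\exp(x-x^2)\le1+x$ for $x\ge-1/2$. As before, $I$ is uniform given $\cZ$, so $\E[u\,|\,\cZ]=0$. Conditioning on $\cZ$ and then on $\cM^{t+1}$ completes the induction.

Letting $\blam\to\zero$ in \eqref{eq:mgf} shows that $\E[\by^t\,|\,\mathcal F]=\zero$. Hence $\E[\zeta\,|\,\mathcal F]=1-\epsilon$ and $\E[\zeta g(\ba,\omega^t)]=(1-\epsilon)V^c_m$. The actual savings equal $\zeta g(\ba,\omega^t)$, except on the event $\mathcal E$ that some period up to $t$ is bad, where they are zero.

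For a unit vector $\bu$ determined by $\mathcal F$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:tail}
\Pr\big(|\bu^\top\by^t|>x\,\big|\,\mathcal F\big)\le2\exp(L-4Lx).
\end{equation}
Given $\mathcal F$, period $t$ is therefore bad with probability at most $2(N+1)\exp(-L)=T^{-2}$. Earlier periods are independent of $\omega^t$, so $\Pr(\mathcal E\,|\,\omega^t)\le1/T$. Moreover, $|\zeta|\le1+(18L|\be^\top\by^t|-\epsilon)_+$. Integrating \eqref{eq:tail} over $x\ge1/2$ bounds the conditional mean of the last term by $9\sigma\exp(-L)\le1/T$. The event $\mathcal E$ thus changes the expected savings by at most $2\E[G]/T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:local}]
The entries of $\ba_I$ share a sign, and those of $\bR$ are non-negative. So $\bR\hat\bb^t$ lies entrywise between $\zero$ and $\bR\ba_I$, and \eqref{eq:grid} follows from (a2).

Fix $n$ and repeat the induction in the proof of Theorem~\ref{th:main}. This time, apply Lemma~\ref{le:inv} conditionally on $\cZ$, with $\cK=[-d_n/2,d_n/2]$ and $\cC=\{\underline b_n,\overline b_n\}$. It shows that $x_n^t$ is uniform on $\cK$ and independent of $\cM^t$, which gives \eqref{eq:soc}. Here $|\cK_\tau|=(d_n-\tau(\overline b_n-\underline b_n))_+$, so that
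\begin{equation*}
\E[\theta_n\,|\,\cZ,I]=\rho_n:=\rho\big((\overline b_n-\underline b_n)/d_n\big).
\end{equation*}

Write $g=\sum_ng_n$ with $g_n(\bb,\omega):=b_n(\mu_n-\frac12[\bH\bb]_n)$. The sign rule makes each product $H_{nj}b_nb_j$ non-negative. This has two consequences. First, since $\theta_n\theta_j\le\theta_n$, we get $g(\hat\bb^t,\omega^t)\ge\sum_n\theta_ng_n(\ba_I,z_I)$. Second, $g_n\ge b_n\,\partial g/\partial b_n$ on $\cB(\omega)$.

Shrinking the $n$-th entry of all the $\ba_i$ by a common factor preserves feasibility in \eqref{eq:plan}. Optimality then gives $\sum_ia_{i,n}\frac{\partial g}{\partial b_n}(\ba_i,z_i)\ge0$, and hence $\sum_ig_n(\ba_i,z_i)\ge0$. Therefore
\begin{equation*}
\E[g(\hat\bb^t,\omega^t)\,|\,\cZ]\ge\sum_n\frac{\rho_n}m\sum_ig_n(\ba_i,z_i)\ge v(\cZ)\min_n\rho_n.
\end{equation*}
The claim follows because $\rho$ is decreasing.
\end{IEEEproof}

The last two proofs share one inequality. For $A>0$, let $\psi$ be the convex function with $\psi(0)=0$ whose derivative is $\xi/(A+1)$ clipped to $[-1,1]$. Let $r$ be a fair sign independent of a bounded random variable $\xi$, and let $\vartheta\in[-1,1]$ be any random variable. Then
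\begin{equation}\label{eq:huber}
\E[\vartheta]\le1-\frac{\Pr(|\xi|\le A)}{2(A+1)}+\E[\psi(\xi+r\vartheta)-\psi(\xi)].
\end{equation}
Indeed, $\psi(\xi+r)-\psi(\xi+r\vartheta)\le1-\vartheta$ because $|\psi'|\le1$. Also, $\E[\psi(\xi+r)-\psi(\xi)\,|\,\xi]$ is non-negative, and it equals $1/(2(A+1))$ when $|\xi|\le A$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Fix $\varrho:=\min\{-\alpha,\beta\}/5$. The substation feeds a hub through a line of resistance $\varrho/(2J)$. All other lines have resistance $\varrho/2$. The hub feeds $2J$ spur buses, each with a storage unit. It also feeds $J$ laterals. Lateral $n$ consists of buses $(n,1)$ and $(n,2)$ in series, with a storage unit at $(n,2)$. Each bus $(n,j)$ further feeds two leaves without storage.

Put $y:=\one^\top\bb/J$. If $b_n$ is the charge on lateral $n$, the entry of $\bR\bb$ at bus $(n,j)$ and at its two leaves is $\varrho(y+jb_n)$. No entry of $\bR\bb$ exceeds $5\varrho$ in magnitude.

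Let $\bu_1=\one,\bu_2,\ldots,\bu_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix, the classical source of discrepancy lower bounds~\cite{Spencer}. In each period, draw $(r,i)$ uniformly from $\{\pm1\}\times\{2,\ldots,J\}$. On lateral $n$, select bus $(n,1)$ if $u_{i,n}=1$ and bus $(n,2)$ otherwise. Choose the loads so that $-\bR\bl$ equals $\alpha$ and $\beta$ at the two leaves of each selected bus, and zero elsewhere. Then (a2) holds, and \eqref{eq:volt} reduces to $y+jb_n=0$ at each selected bus $(n,j)$. The vector of lateral charges is thus forced to be
\begin{equation}\label{eq:forced}
\bb_{\rm lat}=-\tfrac y4(3\cdot\one+\bu_i).
\end{equation}

The rate limits imply $|y|\le1$. Every such $y$ is attained by letting each spur unit charge $7y/8$. The savings are $J\vartheta$ with $\vartheta:=ry$. The choice $y=r$ has zero-mean charges, so $V_\infty=J$.

Now fix a feasible causal policy, and let $\bar\vartheta$ be the limit superior of its time-averaged $\E[\vartheta]$. For $k=2,\ldots,J$, define
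\begin{equation*}
\xi_k^t:=-\tfrac4J\,\bu_k^\top\big(\bs^t_{\rm lat}-\tfrac\delta2\one\big).
\end{equation*}
By \eqref{eq:forced} and orthogonality, a period with data $(r,i)$ adds $r\vartheta$ to $\xi_i$ and leaves the other $\xi_k$ unchanged. Bessel's inequality gives $\sum_k(\xi_k^t)^2\le4\delta^2$. By causality, $(r,i)$ is independent of $\bs^t$. The variable $\xi:=\xi_i^t$ is therefore independent of $r$. Since $J-1\ge N/4$, it satisfies
\begin{equation*}
\E[\xi^2]\le\frac{4\delta^2}{J-1}\le\Lambda^2,\qquad\Lambda:=\frac{4\delta}{\sqrt N}.
\end{equation*}

\textbf{Case 1:} $\Lambda\ge1/4$. Apply \eqref{eq:huber} with $A=2\Lambda$, for which $\Pr(|\xi|\le A)\ge3/4$. Its last term is the expected increment of the bounded quantity $\sum_k\psi(\xi_k^t)$, and so averages to zero over time. Hence
\begin{equation*}
\bar\vartheta\le1-\frac3{8(2\Lambda+1)}\le1-\frac1{16\Lambda}.
\end{equation*}

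\textbf{Case 2:} $\Lambda<1/4$. The increment of the bounded quantity $\sum_k(\xi_k^t)^2$ is $\vartheta^2+2r\vartheta\xi\ge\vartheta^2/2-2\xi^2$. The time average of $\E[\vartheta^2]$ is thus asymptotically at most $4\Lambda^2$. By the Cauchy--Schwarz inequality, $\bar\vartheta\le2\Lambda$.

In both cases $\bar\vartheta\le(1+\frac1{16\Lambda})^{-1}$, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:clip}]
Take two buses in series, each with a storage unit, and let both lines have resistance $\varrho/2$ with $\varrho$ as above. Choose constant loads with $-\bR\bl=[0~~\beta]^\top$. Then
\begin{equation*}
\cB=\{\bb\in[-1,1]^2:\ b_1+2b_2\ge0\}.
\end{equation*}
The choice $\bb=r[1~~{-\tfrac12}]^\top$ shows that $V_\infty\ge1/2$. Here $\kappa<28/\delta$, so Corollary~\ref{co:main} gives the second claim.

For the scheme \eqref{eq:clip}, let $e_n:=\delta-s_n$ be the headroom of unit $n$. When $r=1$, the coefficient of $b_n$ in \eqref{eq:clip} is $w(1-e_n)$. If $e_n>1$, raising $b_n$ to one is feasible and lowers the objective, so $b_n=1$. If $e_n\le1$, the next headroom is at most two. After $\lceil\delta\rceil$ consecutive periods with $r=1$, both headrooms are therefore at most two. Such a run occurs almost surely. Since $e_1+2e_2$ never increases, $e_1\in[0,6]$ forever after.

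Apply \eqref{eq:huber} with $A=3$, $\xi=3-e_1$, and $\vartheta=rb_1$. Because $\Pr(|\xi|\le3)\to1$, the long-run average of $\E[rb_1]$ is at most $7/8$. The savings are $\frac12rb_1+\frac12r(b_1+2b_2)$. The non-negative terms $b_1+2b_2$ sum to at most $3\delta$ over all time. The long-run savings are thus at most $7/16$.
\end{IEEEproof}

\end{document}
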